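\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{An elementary proof of the Wasserstein bound\\ for conditional diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The classification and regression diffusion model (CARD) generates samples from a conditional distribution by running a diffusion with a learned score. Li (2025) bounded the 2-Wasserstein distance between the original and generated distributions in terms of the score error and the initialization error. Earlier proofs of such bounds rest either on differential calculus in Wasserstein space or on the time reversal of diffusions. We give a short proof that needs neither. We shrink the Gaussian part of the noisy data by exactly the variance that the sampler is about to inject, and replace it with the sampler's own noise. The noise cancels, and one differentiation together with Tweedie's formula gives the bound. The constants are unchanged, and the smoothness, positivity, entropy and exponential tail assumptions on the densities are not needed.
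\end{abstract}

\section{Introduction}
A diffusion model corrupts data with Gaussian noise, learns the score of the corrupted distribution, and uses that score to turn noise back into data \cite{ho,song}. CARD \cite{han} is a conditional version in which the noise is centered at a pre-trained prediction $f_\phi(x)$. The main theorem of Li \cite[Theorem 1]{li} says that its output is close to the original conditional distribution in $W_2$, provided that the learned score is accurate in $L^2$ and one-sided Lipschitz and that the sampler is well initialized.

The obstacle in proving this is that the forward process adds noise as time increases, whereas the sampler adds noise as time decreases. The two noises cannot simply be identified. However, the forward marginal at a positive time already contains a Gaussian summand, and for a short while that summand can supply the variance that the sampler injects. This is enough to compare the two marginals to first order in time.

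\subsection{Main contributions}
\noindent\textbf{An elementary proof.}
We derive the theorem from one explicit coupling inequality, Eq.~\eqref{key}. The background facts used are that $W_2$ is a metric whose infimum is attained, and Lebesgue's differentiation theorems. There is no Fokker--Planck equation, transport map, It\^o formula or martingale argument, and the reverse process with the true score is never constructed.

\medskip
\noindent\textbf{The same bound under fewer assumptions.}
The original distribution can be any law with a finite second moment. In particular it can be discrete, as it is in classification. Li's score approximation result \cite[Theorem 2]{li} is a separate statement, which the Wasserstein bound does not use and which we do not treat.

\subsection{Related Work}
\noindent\textbf{Proofs by optimal transport.}
The inequality originates with Kwon, Fan and Lee \cite[Theorem 1]{kwon}, and Li adapts their proof to CARD. That proof writes two Fokker--Planck equations as continuity equations and applies the formula for the derivative of $W_2^2$ \cite{ags}. It then discards a term containing both scores by \cite[Lemma 2]{kwon}, a form of displacement convexity of the entropy. None of these three steps occurs below.

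\medskip
\noindent\textbf{Proofs by time reversal.}
The shortest earlier route known to us is synchronous coupling \cite{gao,tang,beyler}; see \cite[Lemma A.10 and Theorem 3.4]{nemeth} for a continuous-time version with a one-sided Lipschitz learned drift. One first shows that the reverse equation with the true score reproduces the forward marginals \cite{anderson,hp}. One then solves the true and learned equations with a common Brownian motion and applies Gr\"onwall's inequality. The last step is short, but the first already contains the zero-error case of the theorem. We keep the Gr\"onwall computation and remove the need for both time reversal and well-posedness theory.

\medskip
\noindent\textbf{Sources of the ingredients.}
Splitting a Gaussian into a retained part and a fresh part is the device behind DDIM \cite{ddim}, where it serves to define samplers. Averaging a conditional velocity given the current position is the principle of flow matching \cite{lipman}. Reeves and Pfister \cite{reeves} redraw the clean sample from its posterior to explain their elementary discrete-time analysis in relative entropy. Restarting from an optimal coupling at each time is standard in optimal transport \cite{ags}. Our contribution is to combine these ideas in Eq.~\eqref{key}, which to our knowledge has not been used to prove this bound.

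\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product on $\R^d$, and $\|X\|=(\E|X|^2)^{1/2}$ for a random vector $X$. For laws $P,Q$ with finite second moments, $W_2(P,Q)$ is the minimum of $\|X-X'\|$ over couplings $X\sim P$, $X'\sim Q$. The covariate $x$ is fixed throughout. We abbreviate
\[
f=f_\phi(x),\qquad q_t=q(\mathbf y_t\mid f),\qquad p_t=p(\mathbf y_t\mid f),\qquad s_t(y)=s_\theta(x,y,f,t).
\]

\subsection{Organization}
Section \ref{sec:back} recalls the forward process and its score. Section \ref{sec:main} defines the sampler, states the bound and explains the idea. Appendix \ref{app} contains the complete proofs.

\section{Background}\label{sec:back}
\noindent\textbf{CARD.}
The forward process solves $dY_t=-\frac12\beta_t(Y_t-f)\,dt+\sqrt{\beta_t}\,dB_t$ on $[0,T]$, with $Y_0\sim q_0$. The equation is linear, and its marginal $q_t$ is the law of
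\begin{equation}\label{forward}
f+\gamma_t(Y_0-f)+\sigma_t\xi,\qquad
\gamma_t=\exp\Big\{-\frac12\int_0^t\beta_r\,dr\Big\},\qquad \sigma_t^2=1-\gamma_t^2,
\end{equation}
where $\xi\sim N(0,I)$ is independent of $Y_0$.

\medskip
\noindent\textbf{Score function.}
Let $t>0$ and let $Y$ be the vector in Eq.~\eqref{forward}. Its density $q_t(y)$ is a mixture of Gaussian kernels with uniformly bounded gradients. Differentiating under the integral multiplies each kernel by $-(y-f-\gamma_t(y_0-f))/\sigma_t^2$. By Bayes' rule, $\nabla q_t(y)=-q_t(y)\,\E[\xi/\sigma_t\mid Y=y]$. This is Tweedie's formula \cite{efron}:
\begin{equation}\label{tweedie}
\E[\xi/\sigma_t\mid Y]=-\nabla\log q_t(Y).
\end{equation}

\section{Upper Bound between the Original and Generated Distributions}\label{sec:main}
\subsection{SDE form of the sampler}
The sampler starts at $Z_T\sim p_T$ and solves, with time running from $T$ down to $0$,
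\[
dZ_t=-b_t(Z_t)\,dt+\sqrt{\beta_t}\,d\bar B_t,\qquad
b_t(z)=\beta_t\Big(\frac{z-f}{2}+s_t(z)\Big).
\]
We take any solution, weak or strong, and let $p_t$ be the law of $Z_t$. By the definition of a solution, for $0\le u\le t\le T$,
\begin{equation}\label{sampler}
Z_u=Z_t+\int_u^t b_r(Z_r)\,dr+G_{u,t},\qquad
G_{u,t}\sim N\Big(0,\int_u^t\beta_r\,dr\cdot I\Big)\ \text{ independent of }Z_t.
\end{equation}

The score has its standard sign here, as in \cite{kwon} and \cite[Eq.~(3)]{li}. The opposite sign in \cite[Eq.~(7)]{li} must be read as a misprint. Indeed, take $d=1$, $f=0$, $\beta_t=1$, $q_0=p_T=N(0,1)$ and the exact score $s_t(y)=-y$. The bound is then zero, while the opposite sign would give $p_0$ the variance $(4e^{3T}-1)/3>1$. We have likewise restored the square root omitted from the definition of $W_2$ in \cite{li}.

\subsection{Convergence bound in the Wasserstein metric}
\begin{assumption}\label{a1}
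\textbf{(Coefficients).} The schedule $\beta$ is positive and continuous on $[0,T]$. The forward drift has Lipschitz constant at most $l_1(t)$, that is, $\beta_t/2\le l_1(t)$, where $l_1$ is integrable.
\end{assumption}

\begin{assumption}\label{a2}
\textbf{(Score estimator).} The map $(t,y)\mapsto s_t(y)$ is Borel measurable. For some integrable $l_2:[0,T]\to\R$, which may take negative values,
\[
\langle z-y,\ s_t(z)-s_t(y)\rangle\le l_2(t)\,|z-y|^2\qquad\text{for all }y,z\in\R^d,\ t\in[0,T].
\]
\end{assumption}

\begin{assumption}\label{a3}
\textbf{(Integrability).} The laws $q_0$ and $p_T$ have finite second moments, and $\int_0^T\|b_t(Z_t)\|\,dt<\infty$.
\end{assumption}

These conditions follow from those of \cite[Section 3.2]{li}. Integrability of $l_1$ and $l_2$ is implicit there in the definition of $M$ below. The moments are finite by the tail assumption made there. The last condition is weaker than the square integrability of the sampler's drift assumed there and in \cite[(A6)]{kwon}.

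\begin{theorem}\label{thm}
Under Assumptions \ref{a1}--\ref{a3},
\begin{equation}\label{bound}
W_2(q_0,p_0)\le\int_0^T\beta_tM(t)\sqrt{H(t)}\,dt+M(T)\,W_2(q_T,p_T),
\end{equation}
where
\[
M(t)=\exp\Big\{\int_0^t\big(l_1(r)+\beta_r l_2(r)\big)\,dr\Big\},\qquad
H(t)=\E_{q_t}\big|s_t-\nabla\log q_t\big|^2 .
\]
\end{theorem}

The bound in terms of the training loss \cite[Corollary 1]{li} follows.

\begin{corollary}\label{cor}
Let $\lambda>0$ be a weight such that $\beta^2M^2/\lambda$ is integrable, and let $L_1=\frac12\int_0^T\lambda(t)H(t)\,dt$. Under the same assumptions,
\[
W_2(q_0,p_0)\le\Big(2L_1\int_0^T\frac{\beta_t^2M(t)^2}{\lambda(t)}\,dt\Big)^{1/2}+M(T)\,W_2(q_T,p_T).
\]
\end{corollary}

\subsection{Overview of the proof}
The idea is easiest to see without the linear drift and with $\beta=1$. The noisy data is then $Y=Y_0+\sqrt t\,\xi$. In going from time $t$ to time $t-h$, the sampler moves by about $h\,s_t(Z_t)$ and adds a noise $G\sim N(0,hI)$. Since $(t-2h)+h=t-h$, the vector
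\[
Y_0+\sqrt{t-2h}\;\xi+G
\]
has exactly the law $q_{t-h}$, and it contains the same $G$. Apart from $G$, it differs from $Y$ by about $-h\xi/\sqrt t$, whose conditional mean given $Y$ is $h\nabla\log q_t(Y)$. To first order, the change in the mean squared distance therefore involves only $s_t(Z_t)-\nabla\log q_t(Y)$, which is controlled by $l_2$ and $H$.

\section*{Conclusions}
The Wasserstein bound for CARD follows from the additivity of Gaussian variances and Tweedie's formula. The proof uses the forward process only through its marginals \eqref{forward}. It relies on their Gaussian form, so it covers the setting of Li's theorem but not the nonlinear forward drifts also allowed in \cite{kwon}.

\appendix
\section{Proof details}\label{app}
We use two textbook forms of Lebesgue's differentiation theorem.
\begin{itemize}
\item[(L1)] A nondecreasing function $F:[a,b]\to\R$ is differentiable almost everywhere, and $\int_a^bF'\le F(b)-F(a)$ \cite[Chapter 5]{royden}.
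\item[(L2)] If $r\mapsto V_r$ is a Bochner integrable function with values in $L^2$, then $h^{-1}\int_{t-h}^tV_r\,dr\to V_t$ in $L^2$ as $h\downarrow0$, for almost every $t$ \cite[Section II.2]{du}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm}}
Translate so that $f=0$, and put $w(t)=W_2(q_t,p_t)$. By Eq.~\eqref{sampler} and Assumption \ref{a3}, $t\mapsto Z_t$ is continuous in $L^2$. So is the vector in Eq.~\eqref{forward}. Hence $w$ is finite and continuous on $[0,T]$.

\medskip
\noindent\textbf{Step 1: Couple.}
Fix $t\in(0,T]$. Using auxiliary randomness independent of the sampler, draw $Y\sim q_t$ given $Z_t$ from an optimal coupling, so that $D=Z_t-Y$ satisfies $\|D\|=w(t)$. With further independent randomness, draw $(Y_0,\xi)$ from the conditional law of $q_0\otimes N(0,I)$ given $\gamma_tY_0+\sigma_t\xi=Y$. Then $(Y_0,\xi)$ has law $q_0\otimes N(0,I)$ and is conditionally independent of $Z_t$ given $Y$. Being a function of $Z_t$ and the auxiliary randomness, it is also independent of $G_{u,t}$.

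For $u\le t$ close enough to $t$ that the radicand is positive, set
\[
U_u=\gamma_uY_0+\kappa_u\xi,\qquad \kappa_u=\Big(\sigma_u^2-\int_u^t\beta_r\,dr\Big)^{1/2}.
\]
Then $U_t=Y$. Variances add, so $U_u+G_{u,t}$ has law $q_u$. Subtracting this vector from Eq.~\eqref{sampler} cancels the noise:
\begin{equation}\label{key}
\boxed{\ w(u)\le\Big\|D+\int_u^tb_r(Z_r)\,dr+U_t-U_u\Big\|,\quad\text{with equality at }u=t.\ }
\end{equation}
Writing a dot for the derivative in $u$, and using $1+\gamma_t^2=2-\sigma_t^2$, we also have
\begin{equation}\label{vel}
\dot U_u=-\frac{\beta_u\gamma_u}{2}\,Y_0+\frac{\beta_u(1+\gamma_u^2)}{2\kappa_u}\,\xi,
\qquad
\dot U_t=\beta_t\Big(-\frac Y2+\frac{\xi}{\sigma_t}\Big).
\end{equation}

\medskip
\noindent\textbf{Step 2: Differentiate.}
Let $t\in(0,T)$ be a point at which $w$ is differentiable and (L2) holds for $V_r=b_r(Z_r)$. We claim that
\begin{equation}\label{ode}
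-w'(t)\le\big(l_1(t)+\beta_tl_2(t)\big)\,w(t)+\beta_t\sqrt{H(t)}.
\end{equation}
This is trivial if $H(t)=\infty$. It also holds if $w(t)=0$, since $t$ is then a minimum and $w'(t)=0$. In the remaining case, square Eq.~\eqref{key}, subtract $w(t)^2$, divide by $2(t-u)$ and let $u\uparrow t$:
\begin{align*}
-w(t)w'(t)
&\le\E\big\langle D,\ b_t(Z_t)+\dot U_t\big\rangle\\
&=\beta_t\,\E\big\langle D,\ \tfrac12D+s_t(Z_t)+\xi/\sigma_t\big\rangle\\
&\overset{(i)}{=}\beta_t\,\E\big\langle D,\ \tfrac12D+[s_t(Z_t)-s_t(Y)]+[s_t(Y)-\nabla\log q_t(Y)]\big\rangle\\
&\overset{(ii)}{\le}\big(l_1(t)+\beta_tl_2(t)\big)\,w(t)^2+\beta_t\,w(t)\sqrt{H(t)}.
\end{align*}
For (i), $D$ is a function of $(Y,Z_t)$, and $\E[\xi/\sigma_t\mid Y,Z_t]=-\nabla\log q_t(Y)$ by conditional independence and Eq.~\eqref{tweedie}. For (ii), apply Assumption \ref{a1}, Assumption \ref{a2} and the Cauchy--Schwarz inequality to the three terms in turn. Dividing by $w(t)$ proves Eq.~\eqref{ode}.

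\medskip
\noindent\textbf{Step 3: Integrate.}
Fix $\delta\in(0,T)$. If $\delta\le u\le t\le T$ and $\int_u^t\beta_r\,dr\le\frac34\sigma_\delta^2$, then $\kappa_u\ge\sigma_\delta/2$. By Eq.~\eqref{vel}, $\|\dot U_u\|\le C$ for a constant $C$ independent of such $u$ and $t$. The triangle inequality in Eq.~\eqref{key} now gives
\[
w(u)-w(t)\le\int_u^t\big(C+\|b_r(Z_r)\|\big)\,dr.
\]
Adding over short intervals extends this to all $\delta\le u\le t\le T$. It follows that $M(t)w(t)+\int_\delta^tg$ is nondecreasing on $[\delta,T]$, for the integrable function
\[
g(r)=(\max M)\big(C+\|b_r(Z_r)\|\big)+(\max w)\,|M'(r)|.
\]
By (L1), $Mw$ is differentiable almost everywhere, and so is $w$, because $M$ is positive and absolutely continuous. Thus Eq.~\eqref{ode} holds almost everywhere on $[\delta,T]$, and it says that $-(Mw)'\le\beta M\sqrt H$. The inequality in (L1) yields
\[
M(\delta)w(\delta)-M(T)w(T)\le-\int_\delta^T(Mw)'(t)\,dt\le\int_0^T\beta_tM(t)\sqrt{H(t)}\,dt.
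\]
Let $\delta\downarrow0$. Since $Mw$ is continuous and $M(0)=1$, this is Eq.~\eqref{bound}. \qed

\subsection{Proof of Corollary \ref{cor}}
In Eq.~\eqref{bound}, write $\beta M\sqrt H=(\beta M/\sqrt\lambda)\cdot\sqrt{\lambda H}$ and apply the Cauchy--Schwarz inequality on $[0,T]$. \qed

\end{document}
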